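# Convergence of EM-ML with Reduced Processor Communications: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

The EM-ML algorithm computes maximum likelihood images in Positron Emission Tomography (PET). The main theorem of Olesen's dissertation [9] says that a relaxed version still converges to an optimal image when processors work with outdated data. It requires a small step size, bounded delays, and bounded intervals between updates. We give a short proof that uses only calculus and linear algebra. It establishes convergence of the whole sequence from a positive normalized initial image, even when the optimal image is not unique or the data cannot be fitted exactly. A lower bound on the projections, which is a hypothesis in [9], is shown to hold automatically. Under the same conditions, the likelihood error along each run is $O(k^{-2})$.

## 1 Introduction and Overview

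### 1.1 The PET Model

A PET scanner counts photon pairs in $D$ detector tubes, and from these counts one estimates the emission rates of $B$ pixels. We use the notation and normalization of [9]. The $B\times D$ matrix $P=(p_{bd})$ of detection probabilities is nonnegative, has no zero column, and satisfies $\sum_d p_{bd}=1$. The data satisfy $n_d^*>0$ and $\sum_d n_d^*=1$.

An image $\lambda\ge0$ has projection $\lambda^*=P^T\lambda$. Up to a constant, its negative Poisson log-likelihood is the convex function
$$
\ell(\lambda)=\sum_d\bigl(\lambda_d^*-n_d^*\log\lambda_d^*\bigr).
$$
An image is *optimal* if it minimizes $\ell$ over all $\lambda\ge0$.

### 1.2 The EM-ML Algorithm

The algorithm of Shepp and Vardi [13] and Lange and Carson [8] repeatedly multiplies pixel $b$ by
$$
M_b(\lambda)=\sum_d\frac{n_d^*p_{bd}}{\lambda_d^*}=1-\nabla_b\ell(\lambda).
$$
Convergence with full synchronization is proved in [5, 17], and Zhao [18] gives a particularly short proof. Error bounds of order $1/k$ can be found in [4, 18]. For data that can be fitted exactly, the rate $o(1/k)$ is obtained in [7, 9].

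A parallel method that performs several iterations between exchanges of data is described in [10]. The corresponding convergence theorem is Proposition 3.2.4 of [9], and we know of no other proof of it. The argument there combines the asynchronous gradient analysis of Bertsekas and Tsitsiklis [2] with results on the synchronized iteration, which are derived from Kullback discrimination inequalities. It also leaves a gap: convergence of the images is inferred from the fact that the steps tend to zero.

For related algorithms, convergence of the whole sequence is obtained from error bounds [15] or from the Kurdyka–Łojasiewicz inequality [1]. The latter is applied to asynchronous methods in [6] and to Bregman methods in [3], where it is supplied by semialgebraic or subanalytic geometry. Its exponent after replacing nonnegative variables by squares is studied in [11, 12].

### 1.3 Objectives and Overview

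Our objective is a complete proof of Olesen's theorem that needs no Kullback inequalities, no theory of the synchronized iteration, and no outside convergence or error bound theorem. It has three ingredients.

1. **Bounds on the images.** When a projection is small, none of the pixels contributing to it can decrease. This removes a hypothesis of [9].
2. **Descent with outdated data.** The function $\ell$, plus a weighted sum of recent squared steps, decreases. This device is standard [2, 6, 14].
3. **A bound on the likelihood error.** Near a fixed point, each pixel has either a small value or a small partial derivative. Splitting coordinates in this way goes back at least to the work of Tseng, Bomze and Schachinger [16] on quadratic programs. Here one least-norm solution of a linear system then gives the required Łojasiewicz-type inequality.

The telescoping argument familiar from [1] finishes the proof. What we add to these known ideas is the first ingredient, the direct proof of the third for $\ell$, and their combination for the delayed iteration.

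Section 2 contains the entire proof. Section 3 derives rates and treats the standard synchronized iteration.

## 2 The Reduced Communications Scheme

### 2.1 Model and Definitions

Let $0<\lambda_b^0\le1$ for all $b$, as holds for every positive normalized image. Put $\lambda^k=\lambda^0$ for $k<0$. Pixel $b$ is updated at the times in a set $T_b$. At time $k\in T_b$ its processor holds a local copy $\lambda^{b,k}$ of the image and computes
$$
\lambda_b^{k+1}=\lambda_b^k-\gamma\lambda_b^k\nabla_b\ell(\lambda^{b,k})
=\lambda_b^k\bigl(1-\gamma+\gamma M_b(\lambda^{b,k})\bigr). \tag{1}
$$
At other times $\lambda_b^{k+1}=\lambda_b^k$. We assume that for some integer $\tau\ge0$:

**(i)** For every $b$ and $k\ge0$, the set $T_b$ meets $\{k,\dots,k+\tau\}$.

**(ii)** Each coordinate of $\lambda^{b,k}$ is the value of that pixel at some time in $\{k-\tau,\dots,k\}$. Coordinate $b$ is the current value $\lambda_b^k$.

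These are the update and communication conditions of [9], with $\tau$ in place of the bound $\mathcal B$ used there. In [9] the pixels on one processor share a local copy, which is a special case.

Define
$$
\alpha=\frac18\min\Bigl\{\min_d\lambda_d^{*0},\ \min_{p_{bd}>0}n_d^*p_{bd}\Bigr\},
\qquad
\gamma_0=\frac{\alpha^2}{B(\tau+1)},
$$
and let
$$
\Omega=\{\lambda\in[0,1]^B:\lambda_d^*\ge\alpha\text{ for all }d\}.
$$
This set is compact and convex. On it, the Hessian entries $\sum_d n_d^*p_{bd}p_{b'd}/(\lambda_d^*)^2$ lie in $[0,\alpha^{-2}]$. With $L=\sqrt B/\alpha^2$ we therefore have
$$
|\nabla_b\ell(x)-\nabla_b\ell(y)|\le L\|x-y\|\qquad(x,y\in\Omega). \tag{2}
$$
All norms are Euclidean. We measure the steps by
$$
\Delta^k=\lambda^{k+1}-\lambda^k,\qquad
s_k=\Bigl(\sum_b\frac{(\Delta_b^k)^2}{\lambda_b^k}\Bigr)^{1/2}.
$$
The letter $C$ denotes a positive constant that is independent of $k$ and may change from one occurrence to the next.

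### 2.2 Convergence with Reduced Communications

Throughout this subsection, (i) and (ii) hold and $0<\gamma<\gamma_0$.

**Proposition 2.2.1** *All iterates and local copies are positive and lie in $\Omega$.*

**Proof.** For positive $\lambda$ we have $\lambda_bp_{bd}\le\lambda_d^*$, so $0<\lambda_bM_b(\lambda)\le1$. Apply this to $\lambda^{b,k}$, whose coordinate $b$ is $\lambda_b^k$. By (1) and induction, $0<\lambda_b^k\le1$ for all $b$ and $k$.

In one step a pixel keeps at least the fraction $1-\gamma$ of its value. Since $\gamma(\tau+1)\le\frac12$, it keeps at least half over any $\tau+1$ or fewer steps. Thus, coordinatewise,
$$
\tfrac12\lambda^{k-\tau}\le\lambda^{b,k}\le2\lambda^k. \tag{3}
$$

We show by induction that $\lambda_d^{*k}\ge2\alpha$, which is true for $k\le0$. If $\lambda_d^{*k}\ge4\alpha$, then $\lambda_d^{*k+1}\ge2\alpha$. Otherwise, by (3), every updated pixel with $p_{bd}>0$ has
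$$
M_b(\lambda^{b,k})\ge \frac{n_d^*p_{bd}}{8\alpha}\ge1,
$$
so $\lambda_d^{*k+1}\ge\lambda_d^{*k}$. This completes the induction. The left side of (3) now shows that the projections of the local copies are at least $\alpha$. □

**Proposition 2.2.2** *Let $K=L\sqrt B$ and*
$$
E_k=\ell(\lambda^k)+\frac K2\sum_{j=1}^{\tau}(\tau+1-j)\,s_{k-j}^2 .
$$
*Then $E_k-E_{k+1}\ge c\,s_k^2$ for all $k\ge0$, where $c=1/\gamma-K(\tau+1)>0$.*

**Proof.** Pixel values are at most $1$, so $\|\Delta^j\|\le s_j$. By the mean value theorem,
$$
\ell(\lambda^{k+1})-\ell(\lambda^k)=\sum_b\Delta_b^k\,\nabla_b\ell(\xi)
$$
for some $\xi$ between $\lambda^k$ and $\lambda^{k+1}$. Only updated pixels contribute. For these, (1) gives
$$
\Delta_b^k\,\nabla_b\ell(\lambda^{b,k})=-\frac{(\Delta_b^k)^2}{\gamma\lambda_b^k}.
$$
By (ii), $|\xi-\lambda^{b,k}|\le\sum_{j=0}^\tau|\Delta^{k-j}|$ coordinatewise, so $\|\xi-\lambda^{b,k}\|\le\sum_{j=0}^\tau s_{k-j}$. Using (2) and $\sum_b|\Delta_b^k|\le\sqrt B\,s_k$, we obtain
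$$
\begin{aligned}
\ell(\lambda^{k+1})-\ell(\lambda^k)
&\le-\frac{s_k^2}{\gamma}+Ks_k\sum_{j=0}^\tau s_{k-j}\\
&\le-\frac{s_k^2}{\gamma}+\frac K2\Bigl((\tau+2)s_k^2+\sum_{j=1}^\tau s_{k-j}^2\Bigr).
\end{aligned}
$$
From time $k$ to time $k+1$, the second term of $E_k$ changes by $\frac K2\bigl(\tau s_k^2-\sum_{j=1}^\tau s_{k-j}^2\bigr)$. Adding the two changes proves the inequality. □

The next proposition concerns $\ell$ alone and does not use the iteration. Put
$$
t(\lambda)=\max_b\bigl(\lambda_b\,\nabla_b\ell(\lambda)^2\bigr)^{1/3}.
$$
This quantity vanishes exactly at the fixed points of EM-ML.

**Proposition 2.2.3** *Let $\{\lambda^k\}$ be any sequence in $\Omega$ with $t(\lambda^k)\to0$ and $\ell(\lambda^k)\to\ell_\infty$. Then for all large $k$,*
$$
\ell(\lambda^k)-\ell_\infty\le C\,t(\lambda^k)^2 .
$$

**Proof.** Let $I_k=\{b:\lambda_b^k>t(\lambda^k)\}$. There are finitely many sets of pixels, so it suffices to fix a set $I$ that occurs infinitely often and treat the indices $k$ with $I_k=I$. Fix a limit point $z\in\Omega$ of this subsequence. Then $\ell(z)=\ell_\infty$, and $z_b=0$ for $b\notin I$.

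For such an index $k$, write
$$
\lambda=\lambda^k,\qquad t=t(\lambda),\qquad g=\nabla\ell(\lambda),\qquad r=\|P^T(\lambda-z)\|.
$$
From $\lambda_bg_b^2\le t^3$ we get
$$
|g_b|\le t\quad(b\in I),\qquad\quad
\lambda_b\le t\ \text{ and }\ \lambda_b|g_b|\le t^2\quad(b\notin I).
$$

Let $w$ equal $\lambda$ outside $I$ and $0$ on $I$. Then $\|w\|\le Ct$, and $\lambda-z-w$ is supported on $I$. Let $u$ be the shortest vector supported on $I$ with
$$
P^Tu=P^T(\lambda-z-w).
$$
It is a fixed linear function of the right side, so $\|u\|\le C(r+t)$. Since $g_b=\sum_dp_{bd}(1-n_d^*/\lambda_d^*)$, the vector $g$ lies in the range of $P$. Hence
$$
g^T(\lambda-z)=g^Tu+g^Tw\le Ct(r+t).
$$

Projections of points of $\Omega$ have coordinates in $(0,B]$. On this interval each function $y-n_d^*\log y$ has second derivative at least $\mu=\min_dn_d^*/B^2$. Therefore
$$
\ell(\lambda)-\ell(z)\le g^T(\lambda-z)-\frac\mu2r^2\le Ct(r+t)-\frac\mu2r^2 .
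$$
The maximum of the last expression over $r$ is a constant times $t^2$. □

**Theorem 2.2.4** *Under (i) and (ii), for every $0<\gamma<\gamma_0$, the iterates (1) converge to an optimal fixed point $\widehat\lambda$ of EM-ML.*

**Proof.** The numbers $E_k$ are bounded below by $\min_\Omega\ell$. By Proposition 2.2.2 they decrease to a limit $\ell_\infty$, and $s_k\to0$. It follows that $\ell(\lambda^k)\to\ell_\infty$. Put $e_k=E_k-\ell_\infty\ge0$ and, for $k\ge\tau$,
$$
\delta_k=e_{k-\tau}-e_{k+\tau+1}.
$$
Then $\delta_k\to0$, and
$$
s_j\le C\sqrt{\delta_k}\qquad\text{whenever }|j-k|\le\tau. \tag{4}
$$

*Size of the gradient.* Given $b$ and $k$, let $j$ be the first time in $T_b$ with $j\ge k$. Then $j\le k+\tau$ and $\lambda_b^j=\lambda_b^k$. All coordinates of $\lambda^{b,j}$ date from times within $\tau$ of $k$, so (4) gives $\|\lambda^{b,j}-\lambda^k\|\le C\sqrt{\delta_k}$. By (1) and (2),
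$$
\sqrt{\lambda_b^k}\,|\nabla_b\ell(\lambda^k)|
\le\frac{s_j}{\gamma}+L\|\lambda^{b,j}-\lambda^k\|\le C\sqrt{\delta_k}.
$$
Thus $t(\lambda^k)^3\le C\delta_k\to0$.

*Convergence.* By (4) and Proposition 2.2.3, for large $k$,
$$
e_{k-\tau}\le e_k+\delta_k\le\ell(\lambda^k)-\ell_\infty+C\delta_k\le C\delta_k^{2/3}. \tag{5}
$$
Put $a_k=e_k^{1/4}$, so that $a_{k-\tau}^3\le C\sqrt{\delta_k}$. Then
$$
\delta_k=a_{k-\tau}^4-a_{k+\tau+1}^4
\le4a_{k-\tau}^3(a_{k-\tau}-a_{k+\tau+1})
\le C\sqrt{\delta_k}\,(a_{k-\tau}-a_{k+\tau+1}).
$$
Consequently
$$
\|\Delta^k\|\le C\sqrt{\delta_k}\le C(a_{k-\tau}-a_{k+\tau+1}).
$$
The right side telescopes when summed over $k$. Hence $\sum_k\|\Delta^k\|<\infty$, and $\lambda^k$ converges to some $\widehat\lambda\in\Omega$. By (ii), the local copies have the same limit.

*Optimality.* Since $t(\widehat\lambda)=0$, we have $\widehat\lambda_b\nabla_b\ell(\widehat\lambda)=0$ for every $b$, so $\widehat\lambda$ is a fixed point. We finish with the usual sign argument (cf. [9]). If $\nabla_b\ell(\widehat\lambda)<0$, then by (1) the positive sequence $\lambda_b^k$ is eventually nondecreasing. This gives $\widehat\lambda_b>0$, a contradiction. So $\nabla\ell(\widehat\lambda)\ge0$, and convexity yields, for every $\lambda\ge0$,
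$$
\ell(\lambda)-\ell(\widehat\lambda)\ge\nabla\ell(\widehat\lambda)^T(\lambda-\widehat\lambda)=\nabla\ell(\widehat\lambda)^T\lambda\ge0 .
$$
□

Theorem 2.2.4 contains Proposition 3.2.4 of [9], which assumes in addition that the projections of the local copies stay bounded away from zero.

## 3 Aspects of Convergence

### 3.1 Rate of Convergence

**Corollary 3.1.1** *Under the hypotheses of Theorem 2.2.4, $\ell(\lambda^k)-\ell(\widehat\lambda)=O(k^{-2})$. The implied constant may depend on the run.*

**Proof.** We have $0\le\ell(\lambda^k)-\ell(\widehat\lambda)\le e_k$. Since $e_k$ is nonincreasing, we may assume that it never vanishes. Let $N=2\tau+1$. By convexity of $x^{-1/2}$ and (5), for large $k$,
$$
e_{k+N}^{-1/2}-e_k^{-1/2}\ge\tfrac12e_k^{-3/2}(e_k-e_{k+N})\ge\frac1C .
$$
So $e_k^{-1/2}$ grows at least linearly. □

### 3.2 Full Synchronization

For convergence alone, the Kullback argument in [18] remains shorter in the synchronized case. The present argument also improves the rate $o(1/k)$ of [7, 9].

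**Corollary 3.2.1** *The conclusions of Theorem 2.2.4 and Corollary 3.1.1 hold for the standard EM-ML iteration, that is, for $\tau=0$ and $\gamma=1$.*

**Proof.** As before, $0<\lambda_b^k\le1$. Write $M_b=M_b(\lambda^k)$ and $\varphi(m)=1-m+m\log m\ge0$. Concavity of the logarithm gives the classical EM inequality
$$
\begin{aligned}
\ell(\lambda^k)-\ell(\lambda^{k+1})
&=\sum_b\lambda_b^k(1-M_b)+\sum_dn_d^*\log\sum_b\frac{\lambda_b^kp_{bd}}{\lambda_d^{*k}}M_b\\
&\ge\sum_b\lambda_b^k\,\varphi(M_b).
\end{aligned}
$$
Thus $\ell(\lambda^k)\le\ell(\lambda^0)$. Each summand of $\ell$ is bounded below and tends to infinity as $\lambda_d^*\to0$. So the iterates lie in $\Omega$, after decreasing $\alpha$ if necessary.

Now $M_b\le1/\alpha$, and $\varphi''\ge\alpha$ on $(0,1/\alpha]$. Since $\varphi(1)=\varphi'(1)=0$, it follows that
$$
\ell(\lambda^k)-\ell(\lambda^{k+1})\ge\frac\alpha2\sum_b\lambda_b^k(M_b-1)^2=\frac\alpha2s_k^2.
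$$
These are the conclusions of Propositions 2.2.1 and 2.2.2 with $c=\alpha/2$. The restriction $\gamma<\gamma_0$ was used nowhere else. □

### 3.3 Two Examples

Let $P$ have rows $(\frac12,\frac12)$ and $(1,0)$.

**The exponent in Corollary 3.2.1 is sharp.** Take $n^*=\lambda^0=(\frac12,\frac12)$. The standard iteration gives $\lambda^k=(1-x_k,x_k)$ with $x_{k+1}=x_k/(1+x_k)$. Hence $x_k=1/(k+2)$, and
$$
\ell(\lambda^k)-\ell(\widehat\lambda)=-\tfrac12\log(1-x_k^2)\sim\frac1{2k^2}.
$$

**The limiting gradient need not vanish.** Take $n^*=(\frac14,\frac34)$. The unique optimal image is $(1,0)$, where the gradient is $(0,\frac12)$. The intermediate assertions in [9] that $\widehat\lambda^*=n^*$ and that all multipliers tend to $1$ therefore fail for general data. When some nonnegative image fits the data exactly, both follow from Theorem 2.2.4, because $y-n_d^*\log y$ is minimized only at $y=n_d^*$.

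## 4 Conclusions and Future Work

Convergence of relaxed EM-ML under bounded delays and bounded update intervals follows from an invariant set, a descent inequality, and a splitting of the pixels by size. For $\gamma<\gamma_0$ these give convergence of the whole sequence to an optimal image, with likelihood error $O(k^{-2})$.

The explicit bound $\gamma_0$ is conservative. The implementation in Section 3.3 of [9] instead takes full steps, rejects extreme multipliers, and renormalizes at each synchronization. Neither the original theorem nor ours covers that variant, and it would be useful to find a descent inequality for it.
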